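**- Chapter 1 -**

Claude

*Autonomous unpublished manuscript*

# Long Steps in Periodic Forward-Backward Splitting for Least Squares plus a Monotone Operator

We study the inclusion

$$\text{find } x\in\mathbb R^d \ \text{ such that }\ 0\in Bx+H^\top(Hx-y), \tag{1.1}$$

where $B$ is maximally monotone on $\mathbb R^d$, $H\in\mathbb R^{d'\times d}$ and $y\in\mathbb R^{d'}$. For $B=\partial f$, this is the regularized least-squares problem of [PFBS], and Algorithm 1 is the solver analyzed there, without relaxation.

> **Algorithm 1:** unrelaxed $m$-periodic forward-backward algorithm
>
> **Initialization:** choose $x_1\in\mathbb R^d$.
> **for** $n=1,2,\dots$ **do**
> &emsp; $x_{0,n}=x_n$;
> &emsp; **for** $i=1,\dots,m$ **do** $\ x_{i,n}=(I+\gamma_iB)^{-1}\big(x_{i-1,n}-\gamma_iH^\top(Hx_{i-1,n}-y)\big)$;
> &emsp; $x_{n+1}=x_{m,n}$.

The criterion used in [PFBS] relies only on the firm nonexpansiveness of the backward step, so it does not distinguish $\partial f$ from a general $B$. It admits steps above $2/\|H\|^2$ only when $H$ is injective. This raises a question: *how long can the steps be if Algorithm 1 must converge for every $B$, in every dimension, whatever the conditioning of $H$?*

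We answer it up to absolute constants, for positive steps fixed in advance and $\|H\|\le1$. A period contains at most $Cm\,t^{-5/2}$ steps of length $t$ or more, and for each $t\ge1$ it can contain $\lfloor m\,t^{-5/2}/25\rfloor$ of them. Thus the longest admissible step has order $m^{2/5}$, while the mean step stays bounded.

## § 1.1 General notation

We assume that $\|H\|\le1$. If only $\|H\|^2\le\beta_+$ is known, our statements apply to the numbers $\beta_+\gamma_i$. The steps are positive, the sequence $(\gamma_k)$ is extended periodically, and

$$(\forall t>0)\qquad N(t)=\#\{i\in\{1,\dots,m\}\mid\gamma_i\ge t\}.$$

We set $A=H^\top H$ and $W=I-A$. The associated seminorms satisfy $|\cdot|_A^2+|\cdot|_W^2=\|\cdot\|^2$. The forward-backward operator with step $1$ is denoted by $\mathcal T$, and $\rho(x)=|x-\mathcal Tx|_W$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

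**Condition 1.1.1** For every solvable instance of (1.1) with $\|H\|\le1$, in any dimension, and for every $x_1$, the sequence $(x_n)$ converges.

**Remark 1.1.2** [PFBS, Condition 1.1.2], which comes from [Combettes and Pesquet, 2018, Proposition 3.6], implies that a certain sum $\theta_m$ of $2^{m-1}$ products of norms is at most $2^{m-1}$. If $A$ is singular, each product is at least $1$, and one of them is $\prod_i\|I-\gamma_iA\|$. That criterion therefore cannot establish Condition 1.1.1 once a step exceeds $2$.

## § 1.2 Preliminary results

We first recall that a forward-backward step on a quadratic is a resolvent step in another metric; see for instance [Condat et al., 2023].

**Proposition 1.2.1** *Let $e=x-x'$ and $e^+=\mathcal Tx-\mathcal Tx'$. Then*

$$|e|_W^2-|e^+|_W^2\ge|e-e^+|_W^2+2|e^+|_A^2 .$$

*Proof.* Monotonicity of $B$ gives $\langle We-e^+,e^+\rangle\ge0$, that is, $\langle e-e^+,We^+\rangle\ge|e^+|_A^2$. Expanding the squares gives the result. □

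The next estimate measures how a displacement affects later residuals.

**Proposition 1.2.2** *Let $n\ge1$ and $\Delta=|x-x'|_W$. Then*

$$\rho(\mathcal T^nx')^2\le\rho(x)^2+\frac{6\Delta^2+8\Delta\rho(x)}{n}.$$

*Proof.* All norms and inner products are those of $W$. Let $g_k=\mathcal T^kx-\mathcal T^{k+1}x$, $e_k=\mathcal T^kx'-\mathcal T^kx$ and $h_k=|g_k-g_{k-1}|$. Proposition 1.2.1 gives

$$|e_k|\le\Delta,\qquad \sum_k|e_k-e_{k+1}|^2\le\Delta^2,\qquad |g_k|^2\le|g_{k-1}|^2-h_k^2 .$$

It also shows that $\rho(\mathcal T^kx')=|g_k+e_k-e_{k+1}|$ is nonincreasing. With $\Phi=n(n+1)/2$, it follows that

$$\Phi\,\rho(\mathcal T^nx')^2\le\sum_{k=0}^{n-1}(n-k)|g_k|^2+n\Delta^2+2\sum_{k=0}^{n-1}(n-k)\langle g_k,e_k-e_{k+1}\rangle .$$

The first sum is at most $\Phi|g_0|^2-\frac12\sum_{k=1}^{n-1}(n-k)^2h_k^2$. Summation by parts turns the second into

$$n\langle g_0,e_0\rangle+\sum_{k=1}^n\big\langle(n-k)(g_k-g_{k-1})-g_{k-1},e_k\big\rangle\le2n\Delta|g_0|+\Delta\sum_{k=1}^{n-1}(n-k)h_k .$$

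Since $2\Delta s-s^2/2\le2\Delta^2$ for every $s$, we obtain $\Phi\,\rho(\mathcal T^nx')^2\le\Phi|g_0|^2+3n\Delta^2+4n\Delta|g_0|$. It remains to divide by $\Phi\ge n^2/2$. □

## § 1.3 Isolated long steps

We show that arbitrarily long steps are admissible when enough unit steps separate them.

**Theorem 1.3.1** *Let $t\ge1$. Assume that the period consists of blocks, each made of at least $23\,t^{5/2}$ steps equal to $1$ followed by one step in $[1,t]$. If $\|H\|\le1$ and (1.1) is solvable, then the iterates of Algorithm 1, inner ones included, converge to a solution.*

*Proof.* After translating a solution to the origin and adding a constant to $B$, we may assume that $y=0$ and $0\in B0$. Set $n=\lceil10t^{5/2}\rceil$ and $\tau=\lceil t^{3/2}\rceil$.

Consider a block with iterates $X_i=\mathcal T^iX_0$ for $i\le l$, where $l\ge2n+1$. Its last step $\gamma\in[1,t]$ leads from $X_l$ to $X_0'$. Define

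$$V=|X_0|_W^2+\tau^2\rho(X_n)^2,\qquad v=\rho(X_{l-1}),$$

$$E_1=|X_0|_W^2-|X_l|_W^2,\qquad E_2=\rho(X_n)^2-v^2,\qquad E=E_1+\tau^2E_2 .$$

By Proposition 1.2.1,

$$E_1\ge lv^2+2\sum_{i=1}^l|X_i|_A^2,\qquad E_2\ge2\sum_{i=n+2}^l|X_i-X_{i-1}|_A^2 .$$

For $l-\tau<i\le l$, the Cauchy–Schwarz inequality gives $|X_l|_A^2\le2|X_i|_A^2+\tau E_2$. Averaging over $i$, we get

$$|X_l|_A^2\le E/\tau,\qquad v^2\le E/(2n). \tag{1.2}$$

We turn to the last step. Let $z=X_0'-X_l$. The vector $g=W(X_{l-1}-X_l)$ belongs to $(A+B)X_l$ and satisfies $\|g\|\le v$. Moreover $-z/\gamma-AX_l\in BX_0'$. Monotonicity between $X_0'$ and $X_l$ gives $\langle z/\gamma+g,z\rangle\le0$, hence $\|z\|\le tv$. Monotonicity between $X_0'$ and $0$ gives

$$\|X_0'\|^2\le\|X_l\|^2-2\gamma|X_l|_A^2-2\gamma\langle AX_l,z\rangle\le|X_l|_W^2+2t^2v|X_l|_A .$$

By Proposition 1.2.2, $\rho(\mathcal T^nX_0')^2\le(1+14t^2/n)v^2$. In view of (1.2), the value $V'$ of $V$ on the next block satisfies

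$$V'\le V-E\Big(1-\frac{2t^2}{\sqrt{2n\tau}}-\frac{7\tau^2t^2}{n^2}\Big)\le V-\frac E4 .$$

Consequently $E\to0$ along the blocks. The points $X_l$ are bounded and $g\to0$, so one of their cluster points solves (1.1).

Take this solution as the origin. Then $V'\to0$ along a subsequence, so the nonincreasing sequence $V$ tends to $0$. Finally, $\|X_i\|^2\le V$ for $1\le i\le l$ by Proposition 1.2.1, and $\|z\|\le tv\to0$. □

## § 1.4 $m$-periodic forward-backward with arbitrary steps

We now drop all assumptions on the sizes and the order of the steps, and show that the exponent $5/2$ cannot be improved.

### 1.4.1 Notation

For $b>0$ and $r\in\{1,2\}$, let $S_r(b)=\sum_{i=1}^m\min\{\gamma_i,b\}^r$.

Given $\mu\in\,]0,1[$, we say that the steps *admit a $\mu$-cycle* if, for some instance in which $A$ has spectrum $\{\mu,1\}$ and some $x_1$, the sequence $(x_n)$ is periodic and not constant. Such an instance is strongly monotone and has a unique solution. A $\mu$-cycle therefore violates Condition 1.1.1.

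### 1.4.2 Main results

**Theorem 1.4.1** *There is an absolute constant $C$ such that the following hold for every $m$.*

(i) *If positive steps $(\gamma_i)_{1\le i\le m}$ satisfy Condition 1.1.1, then*
$$(\forall t>0)\qquad N(t)\le Cm\,t^{-5/2}.$$
*In particular, their mean is bounded by an absolute constant.*

(ii) *For every $t\ge1$, some steps satisfying Condition 1.1.1 have $N(t)\ge\lfloor m\,t^{-5/2}/25\rfloor$.*

(iii) *The supremum of $\max_i\gamma_i$ under Condition 1.1.1 lies between $(m/25)^{2/5}$ and $(Cm)^{2/5}$.*

Assertion (i) comes from the following criterion.

**Proposition 1.4.2** *There are absolute constants $L\ge1$ and $\epsilon\in\,]0,1[$ with the following property. Let $a,b,\mu>0$ satisfy $a\le\epsilon$, $a^2b\ge1/\epsilon$, $\mu b\le\epsilon a$ and*

$$\frac{N(b)}{ab}+\frac{a^2}{b^2}S_2(b)+\mu S_1(b)\le\epsilon\,a\,N(Lb). \tag{1.3}$$

*Then the steps admit a $\mu$-cycle.*

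The criterion also applies to steps that are tuned to a known condition number.

**Corollary 1.4.3** *For every $\kappa\ge2$ and all positive steps, there exist an instance with the spectrum of $A$ in $[1/\kappa,1]$ and solution $x^*$, and a point $x_1\ne x^*$, such that*

$$(\forall n\ge1)\qquad\|x_{n+1}-x^*\|\ge e^{-Cmn/\kappa}\|x_1-x^*\| .$$

The constant step $1$ achieves the factor $(1-1/\kappa)^{mn}$, so this bound is sharp up to $C$.

**Remark 1.4.4** For $B=0$, the Chebyshev steps of [Young, 1953] converge with lengths up to order $m^2$. Such steps were combined with projections in [Setzer et al., 2013]. For $B=\partial f$, the silver steps gain one digit of accuracy every $O(\kappa^{s})$ iterations, where $s=\log_{1+\sqrt2}2\approx0.786$ [Bok and Altschuler, 2025, Corollary 2]. By Corollary 1.4.3, this acceleration does not extend to maximally monotone $B$, even with a least-squares forward term.

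The closest result to Theorem 1.4.1 that we know of is [Jeong and Hong, 2026, Theorem 2.2]. It gives $N(t)\le Cm\,t^{-s}$ for $t\le\kappa$ when gradient descent contracts on all $1$-smooth, $1/\kappa$-strongly convex functions. Long steps are also counted in [Tsai et al., 2026]. Two devices used below appear in [Jeong and Hong, 2026]: choosing a threshold that maximizes a weighted count, and averaging over scalar quadratics. For cycles as counterexamples, see [Goujaud et al., 2023], and for monotone interpolation, see [Ryu et al., 2020].

**Remark 1.4.5** Assertion (ii) is sharp for one value of $t$ at a time, and we do not characterize all convergent schedules. The constant in (i) is very large. The dimension of our cycles depends on the steps.

### 1.4.3 Proofs

The cycle has two parts. In the eigenspace of $\mu$, a bump travels around a circle, as it would under a skew operator, and slowly loses amplitude. Steps longer than $b$ are slowed down, and some of them restore the amplitude. This alone would violate monotonicity. Each long step therefore receives its own coordinate in the eigenspace of $1$, where it creates a spike that makes up the deficit.

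Fix a real $g\in C_c^\infty(\mathbb R)$ with $\|g\|_{L^2}=\|g'\|_{L^2}=1$, supported in an interval of length $R/2$, where $R\ge4$. Set $C_0=3e^4$ and $C_1=8C_0$. The remaining constants are chosen in this order:

1. absolute constants $c_1,c_2,\delta,D_0\in\,]0,1]$ and $C_2\ge1$;
2. a large integer $K\ge8C_1$;
3. a large constant $C_3$;
4. a small $\epsilon$.

We write $C_K$ for constants depending on $K$, and $o(1)$ for quantities tending to $0$ with $\epsilon$, uniformly in the steps and in $a,b,\mu$. Until Proposition 1.4.2 is proved, its hypotheses are in force. They imply $b\ge\epsilon^{-3}$ and $N(Lb)\ge1$. We set

$$F(\sigma)=(1+K^2\sigma)^K,\quad L=4F(1),\quad\omega=\frac ab,\quad\Lambda=\frac{ab}{K^3},\quad\bar a=aF(1),\quad\bar q=\frac{2a}{K^3}.$$

#### Preliminary results: slowed steps and spikes

We scan the indices $k=1,2,\dots$. Each carries a number $\iota_k\in[0,1]$, which is $0$ unless an earlier index has prescribed it through (1.4).

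If $(1-\iota_k)\gamma_k\le b$, we set $\psi_k=0$. Otherwise $k$ is called *long*, and $\psi_k\in\,]0,1[$ is the solution of $(1-\psi_k)(1-\iota_k)\gamma_k=bF(\psi_k)$. In both cases, let

$$\pi_k=(1-\iota_k)\psi_k,\quad\sigma_k=\iota_k+\pi_k,\quad a_k=\omega(1-\sigma_k)\gamma_k,\quad T_k=T_{k-1}+a_k,$$

with $T_0=0$. Then $\pi_k\le\psi_k\le\sigma_k\le1$ and $a_k\le aF(\psi_k)\le\bar a=o(1)$. For long $k$, we have $a_k=aF(\psi_k)\ge a$.

Let $w$ be long. The objects defined next depend on $w$, which we often omit. Put $\hat\pi_w=\min\{\pi_w,1/K\}$ and $\phi=C_1a_w\hat\pi_w/\pi_w$, so that $4\bar q\le C_1a/K\le\phi\le C_1a_w$. Starting from $\tilde Z_w=\phi+\Lambda$ and $q_w=\tilde Z_w/\gamma_w\le\bar q$, define for $k>w$

$$\tau_k=\sum_{i=w+1}^k\gamma_i,\qquad\tilde q_k=q_w+C_1\omega(1+\tau_k),\qquad\tilde Z_k=(1-\gamma_k)\tilde Z_{k-1}+\gamma_k\tilde q_k .$$

Let $\bar w$ be the first $k>w$ with $\gamma_k\ge1$ or $\tilde Z_k\le\phi$.

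Since $b$ is large, $\tilde q_k\le\bar q$ as long as $\tau_k\le1+\log b$. By induction, every $k\in\,]w,\bar w[$ satisfies

$$\phi/2<\tilde Z_k-\phi/2\le(\phi/2+\Lambda)e^{-\tau_k},$$

and hence $\tau_k\le\log b$. In particular, $\bar w$ is finite.

Let $\zeta_k=(\tilde Z_k-\phi)/\Lambda$ on $[w,\bar w[$, and $\zeta_k=0$ elsewhere. Then $\zeta_w=1$, and $\zeta_k\le(1-\gamma_k)\zeta_{k-1}$ on $]w,\bar w[$. With $\nu=\zeta_{\bar w-1}(1-1/\gamma_{\bar w})_+$, we prescribe

$$\iota_k=\hat\pi_w\zeta_k\quad(w<k<\bar w),\qquad\iota_{\bar w}=\min\big\{1,\lfloor bK^2\pi_w\nu\rfloor/b\big\}. \tag{1.4}$$

No index in $]w,\bar w[$ is long. The intervals $]w,\bar w]$ are therefore disjoint, and the scan is well defined.

An index with $\gamma_k>b$ is long or of the form $\bar w$, so there are infinitely many long indices. Everything after a long $w$ is determined by $w \bmod m$ and $\iota_w$, which take finitely many values. The construction is thus eventually periodic. We keep its periodic regime and extend it to $\mathbb Z$. We fix $P$ such that $P/2$ is both a period and a multiple of $m$, and $T_P-T_0\ge10R$.

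Let $Q(x)=1-(1-x)_+^2$ and $M=K^3$. To each long $w$ we attach the profile

$$p_k=\begin{cases}M\,Q(T_{w-1}-T_k),&k<w,\\ \phi,&w\le k<\bar w,\\ \phi+C_1a_{\bar w},&k=\bar w,\\ p_{\bar w}+(M-p_{\bar w})\,Q(T_k-T_{\bar w}),&k>\bar w,\end{cases}$$

and the sequences

$$Z_k=p_k+\Lambda\zeta_k,\qquad Y_k=Z_{k-1}+\frac{Z_k-Z_{k-1}}{\gamma_k}.$$

Both $Z_k$ and $Y_k$ equal $M$ when $|T_k-T_w|\ge2$. We write $Y_k=q_k+\Lambda\nu_k$, where $\nu_{\bar w}=\nu$ and $\nu_k=0$ otherwise. This agrees with the earlier value of $q_w$. Direct substitution shows that:

- $q_k=p_{k-1}+(p_k-p_{k-1})/\gamma_k$ for $k\notin[w,\bar w]$;
- $q_k=\tilde q_k\le\bar q$ for $w<k<\bar w$;
- $q_{\bar w}\le\phi+C_1\omega$, with $q_{\bar w}\ge\phi$ if $\gamma_{\bar w}\ge1$, and $q_{\bar w}\ge\tilde q_{\bar w}$ otherwise.

Let $h_k=2$ if $k$ lies in some $]w,\bar w[$, $h_k=1$ if $k$ is some $\bar w$, and $h_k=0$ otherwise. Define

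$$\lambda_k=a_k+\frac{ah_k}3,\qquad\varrho_k=\frac\mu\omega+\frac1\Lambda\sum_{w\text{ long}}e^{-|T_k-T_w|}.$$

The points $T_w$ are at least $a$ apart, so $\varrho_k\le\epsilon+3/(a\Lambda)=o(1)$.

For a pair $j<k$, we set

$$D=T_k-T_j,\qquad D^-=D-a_k,\qquad\hat D=2D+\lambda_j-\lambda_k,$$

$$G^w=\pi_w\big[(\zeta_j-\zeta_k)(q_k-q_j)+(\nu_j-\nu_k)(Z_k-Z_j)\big].$$

With this notation,

$$-\frac{\pi_w}\Lambda(Y_k-Y_j)(Z_k-Z_j)=G^w-\frac{\pi_w}\Lambda(q_k-q_j)(p_k-p_j). \tag{1.5}$$

The next two propositions estimate the two terms on the right.

**Proposition 1.4.6** *We have $\hat D\ge D+a_j/3$ and, for every long $w$,*

$$|q_k-q_j|\,|p_k-p_j|\le C_KD\big(\hat D+|\sigma_k-\sigma_j|\big).$$

*Proof.* We have $\hat D-D=a_j+D^-+a(h_j-h_k)/3$. The first claim is clear if $h_k\le h_j$. Otherwise $k\in\,]w',\bar w']$ for a long $w'\ge j$. Then $a_j+D^-\ge a$, and $\hat D-D\ge(a_j+D^-)/3$.

For the second claim, note that $|p_i-p_{i-1}|\le2Ma_i$ and $|q_i-p_{i-1}|\le C_Ka$ for every $i$. If $j,k\in[w,\bar w[$, then $p_j=p_k$.

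Suppose that $j$ and $k$ lie outside $[w,\bar w]$, on the same side. As $Q'$ is bounded and Lipschitz on $[0,+\infty[$, the formula for $q_i$ gives $|q_k-q_j|\le C_K(D+a_j+|\sigma_k-\sigma_j|)$, which suffices.

In the remaining cases it is enough to show that $\hat D\ge a/3$. If $j<w\le k$, then $D\ge a$, and if $j=w$, then $a_j\ge a$. Let $w<j\le\bar w\le k$. The bound is clear if $h_j>h_k$. Otherwise $1\le h_j\le h_k$, so $k\in\,]w',\bar w']$ with $w'\ge\bar w\ge j$, and $\hat D\ge a-a/3$. □

We call a pair *quiet* if $\gamma_k<1$ and $w<j<k\le\bar w$ for some long $w$. In that case $\psi_j=\psi_k=0$ and $\sigma_j,\sigma_k\le1/K$.

**Proposition 1.4.7** *Let $D\le1$, let $\chi$ and all $\chi_w$ belong to $[\frac12,2]$, and set $\Sigma=\chi(\sigma_k-\sigma_j)D+\sum_w\chi_wG^w$. Then $\Sigma\ge0$ for a quiet pair. For any other pair,*

$$\Sigma\ge\frac{\sigma_j+\sigma_k}{2K}\,D-C\varrho_jD^2 .$$

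*Proof.* We first check that, for $\pi,\sigma\in[0,1]$,

$$\big[(1+\tfrac1K)\pi-(1-\tfrac2K)\sigma\big]F(\sigma)\le C_0\min\{\pi,\tfrac1K\}\,F(\pi). \tag{1.6}$$

The bracket equals $(1-2/K)(\pi-\sigma)+3\pi/K$, and

$$F(\sigma)/F(\pi)\le\exp\big(K^3(\sigma-\pi)/(1+K^2\pi)\big).$$

If $\sigma\le\pi$, this ratio is at most $e^{-K(\pi-\sigma)/2}$, and (1.6) holds with constant $4$. If $\sigma>\pi$ and the bracket is positive, then $\sigma-\pi\le4\pi/K$. The ratio is then at most $e^4$ and the bracket at most $3\pi/K$. This proves (1.6).

Split $\sigma_i=\sum_w\sigma_i^w$ into shares, with $\sigma_w^w=\pi_w$, $\sigma_i^w=\iota_i$ for $w<i\le\bar w$, and $\sigma_i^w=0$ otherwise. If $w\le j<\bar w$, then (1.6), together with $a_k\le aF(\sigma_k)$ and $aF(\sigma_j^w)\le a_w$, gives

$$\big[(1+\tfrac1K)\sigma_j^w-(1-\tfrac2K)\sigma_k\big]a_k\le C_0\hat\pi_w\zeta_ja_w=\tfrac18\pi_w\zeta_j\phi . \tag{1.7}$$

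The term $G^w$ vanishes unless $j$ or $k$ lies in $[w,\bar w]$, in which case $1/\Lambda\le C\varrho_j$. There are four cases.

(a) *Let $j<w\le k\le\bar w$.* Here $p_j\ge0$, $q_j\ge-2M\omega\ge-\bar q$ and $D\ge a_w\ge a$.

- If $k<\bar w$, then $G^w\ge-2\bar q\pi_w\zeta_k\ge-4K^{-2}\sigma_k^wD$.
- If $k=\bar w$ and $\iota_k<1$, then $G^w\ge-C_1\pi_w\nu D\ge-C_1K^{-2}(\iota_k+1/b)D$, where $1/b\le D/\Lambda$.
- If $k=\bar w$ and $\iota_k=1$, then $a_k=0$ and $G^w\ge-\pi_w\phi\ge-C_1D^-/K$.

In all three situations,

$$G^w\ge-C_1\sigma_k^w\big(a_k/K^2+D^-/K\big)-C\varrho_jD^2 .$$

(b) *Let $j=\bar w$.* Then $G^w=\pi_w\nu(p_k-p_j)\ge\pi_w\nu MD/2\ge C_1\sigma_j^wD$.

(c) *Let $w\le j<k\le\bar w$ and $\gamma_k<1$.* Then $\nu_j=\nu_k=0$. If $j=w$,

$$G^w\ge\pi_w(1-e^{-\tau_k})\,C_1\omega(1+\tau_k)\ge C_1\pi_w\omega\tau_k\ge C_1\sigma_j^wD .$$

If $j>w$, the pair is quiet and no other long index contributes. We have $\sigma_j-\sigma_k=\hat\pi_w(\zeta_j-\zeta_k)\ge0$ and $q_k-q_j\ge C_1D$. Hence $G^w\ge C_1(\sigma_j-\sigma_k)D$ and $\Sigma\ge0$.

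(d) *Let $w\le j<\bar w\le k$, with $k>\bar w$ or $\gamma_k\ge1$.* If $k>\bar w$, then $q_k\ge p_{k-1}\ge\phi+C_1(T_{k-1}-T_{\bar w-1})$. The same lower bound on $q_k$ holds if $k=\bar w$. Since $q_j\le\bar q$ and $C_1(T_{\bar w-1}-T_j)\le\bar q$, we get $q_k-q_j\ge\phi/2+C_1D^-$.

When $k=\bar w$, the term $G^w$ also contains

$$\pi_w\nu(\Lambda\zeta_j-C_1a_k)\ge\pi_w\nu(\Lambda\nu-C_1D)\ge-\frac{C_1^2D^2}{4\Lambda}.$$

Therefore

$$G^w\ge\tfrac12\pi_w\zeta_j\phi+C_1\sigma_j^wD^--C\varrho_jD^2 .$$

Now suppose that the pair is not quiet. At most four indices $w$ contribute, and we omit the errors $C\varrho_jD^2$. Since $K\ge8C_1$, the terms of type (a) add up to at least $-\chi\sigma_k(a_k/K+D^-/2)$. Adding them to $\chi(\sigma_k-\sigma_j)D-(\sigma_j+\sigma_k)D/(2K)$ gives at least

$$-\chi\big[(1+\tfrac1K)\sigma_j-(1-\tfrac2K)\sigma_k\big]a_k-4\sigma_jD^- .$$

A share of $\sigma_j$ of type (b) or (c) costs at most $4\sigma_j^wD\le\chi_wG^w$ in this expression. At most one share is of type (d). By (1.7), that share and the term in $\sigma_k$ together cost at most $\frac14\pi_w\zeta_j\phi+4\sigma_j^wD^-$, which is again covered by $\chi_wG^w$. □

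#### Preliminary results: the travelling bump

A long index $w$ is called *active* if $\psi_w\ge1/(2K^2)$. It then satisfies $a_w\ge(3/2)^Ka$. Let $\mathbf 1_k$ equal $1$ if $k$ is active and $0$ otherwise, so that $K^{-4}\mathbf 1_k\le2K^{-2}\psi_k$. For a parameter $\vartheta\in[0,1]$, set

$$\tilde\ell_k=\max_i\big(C_2a_i+\mathbf 1_i-\delta|T_k-T_i|\big),\qquad\ell_k=\min\{C_2a,\tilde\ell_k\},$$

$$\eta_k=\ell_k+C_3\varrho_k-\vartheta K^{-4}\mathbf 1_k,\qquad\xi_k=c_1C_3\varrho_k\lambda_k .$$

Then $|\eta_k|\le2K^{-4}$ and $\xi_k=o(1)$.

The even function $\Gamma(t)=\langle g(\cdot+t),g\rangle$ satisfies $\Gamma(t)=1-t^2/2+O(t^4)$, and $\Gamma(t)<1$ for $t\neq0$. Starting from $t_0=0$ and $r_0=1$, define $t_k=t_{k-1}+\theta_k$ and $r_k$ by

$$-\frac{\Gamma'(\theta_k)}{\Gamma(\theta_k)}=\frac{a_k(1+\xi_k)}{1+a_k\eta_k},\qquad r_k=\frac{\Gamma(\theta_k)}{1+a_k\eta_k}\,r_{k-1}, \tag{1.8}$$

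where $\theta_k$ is the solution near $0$. Thus

$$\theta_k=a_k(1+o(1)),\qquad\log(r_k/r_{k-1})=-a_k\eta_k+O(a_k^2). \tag{1.9}$$

**Proposition 1.4.8** *There exists $\vartheta\in[0,1]$ such that $r_P=r_0$.*

*Proof.* For $\vartheta=0$ we have $r_P<r_0$. By continuity, it suffices to show that $r_P\ge r_0$ for $\vartheta=1$.

Sums run over $P$ consecutive indices, of which $n_0$ are active. Let $\gamma_k\ge Lb$. If $\iota_k\le1/2$, then $\psi_k\ge1/2$. Otherwise $k=\bar w$ with $K^2\pi_w\ge1/2$, so $w$ is active. Hence $2n_0\ge(P/m)N(Lb)$.

Assign each $k$, periodically, to an index $i$ attaining the maximum in $\tilde\ell_k$. Then $|T_k-T_i|\le(C_2a_i+\mathbf 1_i)/\delta$. The indices assigned to an active $i$ contribute at most $Ca$ to $\sum a_k\ell_k$.

If $i$ is not active, then $\ell_k\le C_2a_i$. An index with $a_k\ge a_i$ contributes at most $C_2a_k^2$, and the other $a_k$ assigned to $i$ add up to at most $(2C_2/\delta+1)a_i$. Altogether,

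$$\sum a_k\ell_k\le Cn_0a+C\sum a_k^2 .$$

Next, $a_k\le F(1)\,\omega\min\{\gamma_k,b\}$, and $\sum_{k\in\mathbb Z}a_ke^{-|T_k-T_w|}\le C$ for each long $w$. By (1.3),

$$C_3\sum a_k\varrho_k+C\sum a_k^2\le C_K\frac Pm\Big(\mu S_1(b)+\frac{N(b)}{ab}+\frac{a^2}{b^2}S_2(b)\Big)=o(1)\,n_0a .$$

Thus (1.9) gives $\log(r_P/r_0)\ge n_0a\big(K^{-4}(3/2)^K-C-o(1)\big)$, which is positive for large $K$. □

We fix this value of $\vartheta$. Let $U(t)$ be the function $g(\cdot+t)$ wrapped on a circle of length $t_P-t_0$, viewed as an element of $L^2$. The vectors $u_k=r_kU(t_k)$ are $P$-periodic.

The vectors $U(t)$ and $U'(t)$ are orthonormal. By (1.8) and Taylor's formula, $u_k-u_{k-1}=a_kv_k$, with

$$v_k=r_k\big[(1+\xi_k)U'(t_k)-\eta_kU(t_k)+n_k\big].$$

Here $n_k$ is orthogonal to $U(t_k)$ and $U'(t_k)$, and $\|n_k\|\le Ca_k$. We take $n_k=0$ if $a_k=0$.

**Proposition 1.4.9** *Let $j<k$ and $D\le R$. Then*

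$$\Pi_0:=\langle v_j-v_k,u_k-u_j\rangle\ge r_j^2\big[c\,C_3\varrho_jD\hat D-CK^{-2}(\psi_j+\psi_k)D\big].$$

*If moreover $D\le D_0$, then $\frac34r_j^2D\le\langle v_i,u_k-u_j\rangle\le\frac32r_j^2D$ for $i\in\{j,k\}$.*

*Proof.* By (1.9), $|\log(r_k/r_j)|\le CK^{-4}D$ and $t_k-t_j=D(1+o(1))$. For a suitable $c_2$, we therefore have

$$2c_2r_j^2D^2\le\|u_k-u_j\|^2\le Cr_j^2D^2 .$$

For both $i=j$ and $i=k$,

$$\langle r_iU'(t_i),u_k-u_j\rangle=-r_jr_k\Gamma'(t_k-t_j)=:\Omega .$$

Choose $D_0$ so that $|\Omega-r_j^2D|\le r_j^2D/8$ when $D\le D_0$. The second assertion follows, since $\|v_i-r_iU'(t_i)\|\le CK^{-4}r_i$.

Expanding $\Pi_0$ gives

$$\begin{aligned}\Pi_0={}&\tfrac12(\eta_j+\eta_k)\|u_k-u_j\|^2+\tfrac12(\eta_k-\eta_j)(r_k^2-r_j^2)\\&+r_j\langle n_j,u_k\rangle+r_k\langle n_k,u_j\rangle+(\xi_j-\xi_k)\Omega .\end{aligned}$$

The parts of $\eta_j$ and $\eta_k$ that contain $\vartheta$ contribute at least $-CK^{-2}(\psi_j+\psi_k)r_j^2D$. With $S=\ell_j+\ell_k+C_3\varrho_j$, the rest of the first term is at least $c_2Sr_j^2D^2$. In the following three estimates, $C$ does not depend on $C_2$ or $\delta$.

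- Since $|\log(\varrho_k/\varrho_j)|\le D$, we have $C_3|\varrho_k-\varrho_j||r_k^2-r_j^2|\le CK^{-4}Sr_j^2D^2$.
- If $\ell_j\ne\ell_k$, the smaller of the two coincides with the corresponding $\tilde\ell$. Then $\tilde\ell_i\le S+\delta D$ for $j\le i\le k$, and (1.9) gives $|r_k^2-r_j^2|\le Cr_j^2D(S+\delta D)$. As $|\ell_k-\ell_j|\le\min\{\delta D,S\}$, we get $|\ell_k-\ell_j||r_k^2-r_j^2|\le C\delta Sr_j^2D^2$.
- The terms in $n_j$ and $n_k$ are at most $C(a_j+a_k)r_j^2D^2$ in absolute value. By convexity of $F$, $a_i\le\min\{a,a_i\}+\bar a\psi_i\le\ell_i/C_2+\bar a\psi_i$.

For small $\delta$, and large $C_2$ and $K$, it follows that

$$\Pi_0\ge\tfrac12c_2C_3\varrho_jr_j^2D^2+(\xi_j-\xi_k)\Omega-CK^{-2}(\psi_j+\psi_k)r_j^2D .$$

Finally, $\xi_j-\xi_k=c_1C_3\varrho_j\big(\hat D-2D+o(1)D\big)$. If $D\le D_0$, the middle term is at least $c_1C_3\varrho_jr_j^2(D\hat D/2-5D^2)$, and we take $c_1=c_2/20$. If $D>D_0$, it equals $o(1)\varrho_jr_j^2D^2$, while $\hat D\le3D$. The claim follows in both cases. □

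#### Proof of Proposition 1.4.2

*Proof.* Introduce one real coordinate for each class of long indices modulo $P$, and set

$$z_k^w=r_w\sqrt{\omega\pi_w/\Lambda}\;Z_k ,$$

where $Z_k$ is computed from the representative $w$ for which $T_w$ is closest to $T_k$. Let $\mathcal U$ be the span of the vectors $u_k$, which is finite-dimensional. Let $A$ equal $\mu I$ on $\mathcal U$ and $I$ on the new coordinates. Define the $P$-periodic sequences

$$X_k=\big(u_k,(z_k^w)_w\big),\qquad s_k=\frac{X_{k-1}-X_k}{\gamma_k}-AX_{k-1}.$$

We claim that $\Pi=\omega^{-1}\langle s_k-s_j,X_k-X_j\rangle$ is always nonnegative. By periodicity, we may assume that $j<k$ and $D\le(T_P-T_0)/2$. From (1.5),

$$\Pi=\Pi_1+\sum_wr_w^2G^w-\mathcal E,$$

where

$$\Pi_1=\big\langle(1-\sigma_j)v_j-(1-\sigma_k)v_k,\,u_k-u_j\big\rangle,$$

$$\mathcal E=\frac\mu\omega\langle u_{k-1}-u_{j-1},u_k-u_j\rangle+\frac1\Lambda\sum_wr_w^2\pi_w(q_k-q_j)(p_k-p_j).$$

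A class contributes only if it has a representative with $|T_w-T_i|\le2$ for some $i\in\{j,k\}$. Moreover, $r_w^2/r_i^2\in[\frac12,2]$ whenever $|T_w-T_i|\le3$.

*First, assume that $D\le D_0$.* Proposition 1.4.6 and the bound $\|u_{k-1}-u_{j-1}\|\le Cr_j(D+a_j)$ give

$$\mathcal E\le C_K\varrho_jr_j^2D\big(\hat D+|\sigma_k-\sigma_j|\big),$$

with $C_K$ independent of $C_3$. Let $\underline\sigma=\min\{\sigma_j,\sigma_k\}$, and let $i\in\{j,k\}$ carry the larger value. Then

$$\Pi_1=(1-\underline\sigma)\Pi_0+(\sigma_k-\sigma_j)\langle v_i,u_k-u_j\rangle .$$

We apply Propositions 1.4.9 and 1.4.7 with $\chi_w=r_w^2/r_j^2$. The term $C_K\varrho_j|\sigma_k-\sigma_j|D$ is absorbed into the choice of $\chi$, because $\varrho_j=o(1)$. This yields

$$\frac\Pi{r_j^2}\ge\big[(1-\underline\sigma)cC_3-C_K\big]\varrho_jD\hat D+\frac{\sigma_j+\sigma_k}{4K}D,$$

where the last term is omitted for a quiet pair. If $\underline\sigma\le1/2$, the bracket is nonnegative for large $C_3$. Otherwise the pair is not quiet, and the right-hand side is at least $\big(1/(4K)-o(1)\big)D\ge0$.

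*Second, assume that $D>D_0$.* We have

$$\Pi_1\ge\sum_{i\in\{j,k\}}r_i^2\,(cC_3\varrho_i-C\sigma_i).$$

For $D\le R$, this follows from Proposition 1.4.9 and $|\Pi_1-\Pi_0|\le C(\sigma_j+\sigma_k)r_j^2$. For $D>R$, the two bumps have disjoint supports, so $\Pi_1=\sum_i(1-\sigma_i)\eta_ir_i^2$, and the bound holds again.

Since all $p_i$ and $q_i$ are bounded by $C_K$, we also have $\mathcal E\le C_K\sum_ir_i^2\varrho_i$, with $C_K$ independent of $C_3$.

If one index $i$ of the pair lies in $[w,\bar w]$, then $p_i$ and $q_i$ are $o(1)$. The other index $i'$ satisfies $p_{i'},q_{i'}\ge MD_0/4$. Consequently

$$G^w\ge\pi_w(\zeta_i+\nu_i)MD_0/8\ge\sigma_i^wKD_0/8 .$$

Altogether,

$$\Pi\ge\sum_{i\in\{j,k\}}r_i^2\Big[(cC_3-C_K)\varrho_i+\Big(\frac{KD_0}{16}-C\Big)\sigma_i\Big]\ge0 .$$

This proves the claim. The set $\{(X_k,s_k)\}$ is therefore contained in the graph of a maximally monotone operator $B$ [Bauschke and Combettes, 2017, Theorem 20.21]. By definition of $s_k$,

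$$X_k=(I+\gamma_kB)^{-1}(X_{k-1}-\gamma_kAX_{k-1}).$$

With $H=A^{1/2}$, $y=0$ and $x_1=X_0$, Algorithm 1 produces $x_{n+1}=X_{nm}$. This sequence is periodic. It is not constant, because $u_0$ and $u_{P/2}$ are nonzero and have disjoint supports. □

#### Proof of Theorem 1.4.1

*Proof.* Let $\Theta=\max_{t>0}t^{5/2}N(t)$ be attained at $t_*$, so that $t_*^{5/2}\ge\Theta/m$. Since $N(t)\le\min\{m,\Theta t^{-5/2}\}$,

$$\sum_i\gamma_i^2=\int_0^\infty2tN(t)\,dt\le5\,\Theta\,(m/\Theta)^{1/5}.$$

Take $b=t_*/L$ and $a=\alpha b^{-1/2}$, where $\alpha^2=3L^{5/2}/\epsilon$. Then $a^2b\ge1/\epsilon$, and the right-hand side of (1.3) equals $3\Theta b^{-3}/\alpha$. The first two terms on its left are at most

$$\Theta b^{-3}/\alpha\qquad\text{and}\qquad5\alpha^2(m/\Theta)^{1/5}\,\Theta b^{-3}.$$

If $\Theta/m$ exceeds a suitable absolute constant, the second bound is smaller than the first, and $a\le\epsilon$. Proposition 1.4.2 then gives a $\mu$-cycle for all small $\mu$, contradicting Condition 1.1.1. Hence $\Theta\le Cm$. Integrating $N$ bounds the mean step, which proves (i).

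A block of Theorem 1.3.1 needs at most $25t^{5/2}$ steps, and surplus unit steps can be added to any block. If $m<25t^{5/2}$, we use unit steps only. This gives (ii). Assertion (iii) follows from (i) and (ii). □

#### Proof of Corollary 1.4.3

*Proof.* Let $\mu=1/\kappa$. Suppose first that the steps admit a $\mu$-cycle. Every step fixes $x^*$, so the cycle avoids $x^*$. It suffices to start from the term of $(x_n)$ closest to $x^*$.

Assume now that there is no $\mu$-cycle. Set $a=\epsilon/(12L^{3/2})$, $c_0=\epsilon a/6$ and $S=S_1(c_0\kappa)=\int_0^{c_0\kappa}N$. The interval

$$\mathcal I=\{t\in\,]0,c_0\kappa]\mid N(t)\ge S/(2c_0\kappa)\}$$

carries at least half of this integral. Let $t_*$ maximize $t^{3/2}N(t)$ on $\mathcal I$. Then $S/2\le m+2mt_*^{3/2}$. With $b=t_*/L$, we have $\mu b\le\epsilon a$ and

$$N(b)\le L^{3/2}N(t_*),\qquad S_2(b)\le4L^{3/2}b^2N(t_*),\qquad\mu S_1(b)\le2c_0N(t_*).$$

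If $b$ exceeded a suitable absolute constant, all the hypotheses of Proposition 1.4.2 would hold. Hence $t_*\le C$, and $S_1(\kappa)\le S/c_0\le Cm$.

For every $s>0$, we have $\int_1^2\log|1-su|\,du\ge-C\min\{s,1\}$. Summing over $s=\gamma_i/\kappa$, we find $\beta\in[1/\kappa,2/\kappa]$ such that $\prod_i|1-\gamma_i\beta|\ge e^{-Cm/\kappa}$. The scalar instance $B=0$, $H=\sqrt\beta$, $y=0$ has the required property. □

## Bibliography

H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Springer, second edition, 2017.

J. Bok and J. M. Altschuler. Accelerating proximal gradient descent via silver stepsizes. *Conference on Learning Theory*, 2025. arXiv:2412.05497.

P. L. Combettes and J.-C. Pesquet. Deep neural network structures solving variational inequalities. arXiv:1808.07526, 2018.

L. Condat, D. Kitahara, A. Contreras, and A. Hirabayashi. Proximal splitting algorithms for convex optimization: a tour of recent advances, with new twists. *SIAM Review*, 65(2), 2023.

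B. Goujaud, A. Dieuleveut, and A. Taylor. Counter-examples in first-order optimization: a constructive approach. *IEEE Control Systems Letters*, 7, 2023.

Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.

[PFBS] *Periodic Forward-Backward Solver.* Manuscript, Chapter 1.

E. K. Ryu, A. B. Taylor, C. Bergeling, and P. Giselsson. Operator splitting performance estimation: tight contraction factors and optimal parameter selection. *SIAM Journal on Optimization*, 30(3), 2020.

S. Setzer, G. Steidl, and J. Morgenthaler. A cyclic projected gradient method. *Computational Optimization and Applications*, 54, 2013.

C.-E. Tsai, I. Fatkhullin, L. Zhang, and N. He. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053, 2026.

D. Young. On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics*, 32, 1953.
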